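# Tight Bounds for Flow-time on Subset Parallel Machines under a Relaxed Knapsack Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bera, Das and Kumar gave an $O(\log P)$-approximation for total flow-time on subset parallel machines when the scheduled jobs must reach a profit target. Here $P$ is the ratio of the largest to the smallest job size. We prove that this factor is optimal unless $\mathsf{P}=\mathsf{NP}$, and we determine what is gained by giving up an $\varepsilon$ fraction of the target, $0<\varepsilon\le 1/2$. Let $W$ be the ratio of the largest to the smallest profit. Assuming $\mathsf{NP}\not\subseteq\mathsf{BPP}$, the best ratio attainable in randomized polynomial time is
$$\Theta\big(\min\{\log 2P,\ 1/\varepsilon,\ \log(2W/\varepsilon)\}\big).$$
For unrestricted sizes, this is $\Theta(1/\varepsilon)$ with arbitrary profits and $\Theta(\log(1/\varepsilon))$ with unit profits. The lower bound holds even against algorithms with speed $1+\varepsilon$ and migration. Without migration it also holds when the target is the total profit. This raises the $\Omega(\log P/\log\log P)$ hardness of ordinary flow-time on subset parallel machines to a tight $\Omega(\log P)$.

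**Keywords:** Hardness of approximation, Scheduling with outliers, Flow-time

## 1 Introduction

A scheduler with a profit target may choose which jobs to serve. Each job has a profit, and the chosen jobs must together earn at least $\Pi$. We study this *knapsack constraint* with the objective of total flow-time, in the subset parallel (restricted assignment) setting. Following [3], we call the problem `FlowKnap`.

Gupta et al. [11] obtained an $O(\log P)$-approximation for identical machines and unit profits. Bera, Das and Kumar [3] obtained the same factor for subset parallel machines and arbitrary profits, so neither generalization appeared to cost anything. We ask whether their factor can be improved, either outright or by settling for slightly less profit. It cannot be improved outright. When slightly less profit is acceptable, arbitrary profits turn out to be exponentially more expensive than unit profits.

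### 1.1 Our Results and Techniques

A $(\rho,\varepsilon)$-*approximation* earns profit at least $(1-\varepsilon)\Pi$, and its total flow-time is at most $\rho$ times that of the best schedule earning $\Pi$. Put
$$\Lambda=\min\{\log 2P,\ 1/\varepsilon,\ \log(2W/\varepsilon)\},$$
with $\Lambda=\log 2P$ when $\varepsilon=0$. Our main result (Theorem 3.1) says that, for an absolute constant $c>0$ and every $0\le\varepsilon\le1/2$, finding a $(c\Lambda,\varepsilon)$-approximation is NP-hard. The case $\varepsilon=0$ matches [3]. For $\varepsilon>0$ we give a matching randomized algorithm (Theorem 4.1). In particular, with arbitrary profits, giving up an $O(1/\log P)$ fraction of the target improves the ratio by no more than a constant factor.

The lower bound has two consequences for the classical non-migratory problem on subset parallel machines, where all jobs must be scheduled (Corollary 3.7). First, it is NP-hard to approximate within $\Omega(\log P)$. Second, with speed $1+\varepsilon$ and unrestricted sizes it is NP-hard to approximate within $\Omega(1/\varepsilon)$. So offline, extra speed $\varepsilon$ is much weaker than the right to reject an $\varepsilon$ fraction of the jobs, which gives ratio $O(\log(1/\varepsilon))$.

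Logarithmic lower bounds for flow-time usually release geometrically shrinking phases and then a long stream of small jobs [15, 9, 11]. We use this layout for unit profits. With speed $1+\varepsilon$, however, the stream gives time to clear all but $O(\log(1/\varepsilon))$ of the phases. We reach $1/\varepsilon$ as follows.

- We build a gadget from three-dimensional matching. In a NO instance, every schedule wastes a constant fraction of it, by rejecting valuable jobs, leaving capacity unused, or postponing work.
- We repeat the gadget periodically at each of $L$ scales, giving each scale about a $1/L$ share of the timeline.
- We let the profit per unit of work fall *linearly* with the scale. Waste can then be repaid only by postponing work into a gadget of the same or a larger scale. We space the gadgets so that each unit of profit recovered in this way costs about $L$ units of flow-time.

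Our lower bounds use an unbounded number of machines with assignment restrictions. They say nothing about a single machine or identical machines.

### 1.2 Related Work

Scheduling with outliers goes back to Charikar and Khuller [4]. Gupta et al. [11] showed an $\Omega(\log P)$ integrality gap for their flow-time LP, which limits only algorithms based on that LP.

Without the knapsack constraint, Garg and Kumar [9] gave an $O(\log P)$-approximation on subset parallel machines and proved $\Omega(\log P/\log\log P)$ hardness. This is the best hardness we know of, and it is the bound recorded in [2]. See [10] for identical machines. With speed $1+\varepsilon$, Anand, Garg and Kumar [1] gave an $O(1/\varepsilon)$-competitive online algorithm for unrelated machines. By Corollary 3.7, no polynomial time offline algorithm beats it by more than a constant factor unless $\mathsf P=\mathsf{NP}$.

Rejecting an $\varepsilon$ fraction of the jobs was proposed by Choudhury et al. [5] for online load balancing and maximum flow-time. It was later used for online non-preemptive flow-time, with ratios polynomial in $1/\varepsilon$ [16, 12]. Davies, Guruswami and Ren [6] study offline trade-offs between rejections and makespan.

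Our gadget adapts the reduction of Lenstra, Shmoys and Tardos [14]. The algorithms borrow random machine–time assignment from Schulz and Skutella [18], the profit machine from [11], and unsplittable flows from [9]. Assigning fractional jobs to machines before selecting among them is the plan of [3].

## 2 Preliminaries

There are $n$ jobs and $m$ machines. Job $j$ has a release date $r_j\ge0$, a size $p_j>0$, a profit $\pi_j>0$ and a nonempty set $S_j$ of allowed machines. The target satisfies $0<\Pi\le\sum_j\pi_j$. A schedule selects some jobs and processes them preemptively. The flow-time $F_j$ of a selected job is its completion time minus $r_j$, and $F=\sum_jF_j$.

Schedules are non-migratory unless stated otherwise. In a migratory schedule a job may move among its allowed machines, but it runs on one at a time. $\mathrm{OPT}$ is the least total flow-time of a unit-speed schedule with profit at least $\Pi$. All our bounds hold whether or not this optimum may migrate. Logarithms are to base 2.

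We use four known results.

**Fact 2.1** (Petrank [17]). *There is a constant $\gamma\in(0,1)$ for which the following is NP-hard. We are given three disjoint sets of $\nu$ elements each and a family of triples, each with one element from each set. Every element lies in at least one and at most three triples. We must decide whether there are $\nu$ disjoint triples (YES) or every matching has at most $(1-\gamma)\nu$ triples (NO).*

**Fact 2.2** (Feige [8]). *If $X$ is a sum of independent nonnegative random variables, each of expectation at most 1, then $\Pr[X<\mathbb E X+1]\ge1/13$.*

**Fact 2.3** (Shmoys and Tardos [19], proof of Theorem 2.1). *Suppose items have bin-dependent sizes and costs. A fractional assignment of the items to the bins can be rounded in polynomial time, within its support and at no greater cost. Afterwards the load of each bin, excluding its largest item, is at most its fractional load.*

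**Fact 2.4** (Dinitz, Garg and Goemans [7]). *Given a flow from one source to terminals with demands at most $D$, one can route each demand on a single path in polynomial time, so that the flow on each edge grows by at most $D$.*

## 3 Hardness of Approximation

This section proves the following theorem.

**Theorem 3.1.** *There is an absolute constant $c>0$ with the following property. Fix $P,W\ge1$ and $0\le\varepsilon\le1/2$. Unless $\mathsf P=\mathsf{NP}$, there is no polynomial time $(c\Lambda,\varepsilon)$-approximation for `FlowKnap` on instances with size ratio at most $P$ and profit ratio at most $W$. This holds even if the algorithm has speed $1+\varepsilon$, in each of two settings:*

*(a) the algorithm may migrate jobs, and $|S_j|\le3$ for all $j$;*

*(b) the algorithm is non-migratory, and $\Pi=\sum_j\pi_j$.*

*The same is true of bounded-error randomized algorithms unless $\mathsf{NP}\subseteq\mathsf{BPP}$.*

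### 3.1 Pieces and Prices

Take an instance of Fact 2.1 and create one machine per triple, so that $\nu\le m\le3\nu$. Put $\delta=\gamma/144$. We partition a time interval $[0,T)$ into *pieces*. A piece $G$ has a length $|G|$, a *price* $d_G>0$, and a set of jobs released at its start. There are two kinds of pieces.

- A *slot* has length 1. For each machine it has one job of size 1 and profit $d_G$, allowed only on that machine.
- A *gadget of scale $g$* has length $3g$. For each element it has an *element job* of size $g$, allowed on the triples containing that element. It also has *fillers* of size $3g$. In setting (a) there is one filler per machine, allowed only on that machine. In setting (b) there are $m-\nu$ fillers, allowed everywhere. All jobs of the gadget have profit $3g\,d_G$.

Element jobs thus earn $3d_G$ per unit of work, and all other jobs earn $d_G$. The jobs of a piece have total size at most $2m|G|$. The target is
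$$\Pi=\sum_{\text{gadgets }G}d_G(m+2\nu)|G|+\sum_{\text{slots }G}d_G\,m .$$
In setting (b) this is the total profit.

**Lemma 3.2.** *For a YES instance, $\mathrm{OPT}\le2mT$.*

*Proof.* In a gadget, each machine of the perfect matching runs its three element jobs, and every other machine runs a filler. In a slot, every machine runs its own job. The profit is $\Pi$, and each machine incurs flow-time at most $2|G|$ in piece $G$. □

**Waste:** Call a schedule *admissible* if it has speed $1+\varepsilon$, earns at least $(1-\varepsilon)\Pi$, and in setting (b) is non-migratory. We may assume that it does no work on rejected jobs. For a piece $G$, define:

- $\mathrm{rej}_G$, the total size of its rejected element jobs;
- $\mathrm{late}_G$, the work done on its jobs after it ends;
- $\mathrm{free}_G$, the capacity $(1+\varepsilon)m|G|$ minus the work done on its jobs during $G$.

The selected jobs of $G$ have total size $(1+\varepsilon)m|G|-\mathrm{free}_G+\mathrm{late}_G$. Hence the profit of the schedule is
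$$\Pi+\varepsilon m\sum_Gd_G|G|-\sum_Gd_G(2\,\mathrm{rej}_G+\mathrm{free}_G-\mathrm{late}_G).$$
Since $m\sum_Gd_G|G|\le\Pi$, every admissible schedule satisfies
$$\sum_Gd_G(2\,\mathrm{rej}_G+\mathrm{free}_G-\mathrm{late}_G)\le2\varepsilon\Pi. \tag{1}$$

**Lemma 3.3.** *For a NO instance and $\varepsilon\le1/24$, every admissible schedule has $\mathrm{rej}_G+\mathrm{free}_G+\mathrm{late}_G\ge\delta m|G|$ in every gadget $G$.*

*Proof.* Rescale so that $g=1$. Call a selected job of $G$ *tardy* if more than $1/8$ unit of its work is done after $G$. Let $b_e$ and $b_f$ count the tardy element jobs and tardy fillers. Then $b_e+b_f\le8\,\mathrm{late}_G$.

Let $f$ be the number of selected fillers that are not tardy. In both settings, each of them runs on a single machine. It uses at least $23/8$ of that machine's capacity during $G$, and this capacity is at most $25/8$. So these fillers occupy $f$ distinct machines and leave at most $1/4$ on each. An element job whose allowed machines are all occupied gets at most $3/4$ unit during $G$, so it is rejected or tardy. The other $m-f$ triples therefore cover at least $3\nu-\mathrm{rej}_G-b_e$ elements.

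Any $s$ triples cover at most $2s+(1-\gamma)\nu$ elements. Indeed, a maximal matching among them covers three elements per triple, and each remaining triple adds at most two. It follows that
$$\gamma\nu\le\mathrm{rej}_G+b_e+2(m-\nu-f).$$
The selected jobs have total size at most $3(\nu+f+b_f)$, so $m-\nu-f\le\mathrm{free}_G/3+b_f$. Therefore $\gamma\nu\le\mathrm{rej}_G+\mathrm{free}_G+16\,\mathrm{late}_G$. The lemma follows from $\nu\ge m/3$ and $|G|=3$. □

**Gain:** Late work is the only negative term in (1), and the next lemma measures how much of it is needed. Choose *margins* $0\le\kappa_G\le d_G$, with $\kappa_G=0$ for slots, and write $d_G^\pm=d_G\pm\kappa_G$. Choose a *horizon* $t$ which is the end of a piece, such that all later pieces are slots.

Consider a unit of late work on a job of a piece $G\subseteq[0,t)$. Its *gain* is $d_G^+-d_{G'}^-$ if it is done during a piece $G'\subseteq[0,t)$. Its gain is $d_G^+$ if it is done after $t$. Let $X$ be the total gain of all such work.

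**Lemma 3.4.** *For a NO instance and $\varepsilon\le1/24$, every admissible schedule has*
$$X\ge\delta m\sum_G\kappa_G|G|-2\varepsilon\Pi .$$

*Proof.* The selected jobs of a slot have total size at most $m$, so $\mathrm{free}_G\ge\mathrm{late}_G$ for slots. Hence (1) remains true when the pieces after $t$ are omitted. For every other piece,
$$d_G(2\,\mathrm{rej}_G+\mathrm{free}_G-\mathrm{late}_G)\ge\kappa_G(\mathrm{rej}_G+\mathrm{free}_G+\mathrm{late}_G)-\big(d_G^+\mathrm{late}_G-d_G^-\mathrm{free}_G\big).$$
The late work performed during a piece $G'$ is at most $\mathrm{free}_{G'}$. So the terms $d_G^+\mathrm{late}_G-d_G^-\mathrm{free}_G$ sum to at most $X$. Now sum the inequality over the pieces and apply Lemma 3.3. □

### 3.2 Arbitrary Profits

Fix an integer $L\ge1$. For $1\le\ell\le L$, put
$$g_0=\lceil640L^3/\delta\rceil,\qquad g_\ell=4^\ell g_0,\qquad H_\ell=12Lg_\ell,\qquad T=g_0H_L .$$
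The pieces are given in Figure 1.

> **Layout:**
>
> 1. For each level $\ell=1,\dots,L$ and each multiple $s$ of $H_\ell$ in $[0,T)$, form the candidate interval $[s,s+3g_\ell)$.
> 2. Discard this candidate if $s'-(k-\ell)H_\ell<s<s'+3g_k$ for some level $k>\ell$ and some multiple $s'$ of $H_k$.
> 3. Make each surviving candidate of level $\ell$ a gadget of scale $g_\ell$. Cut the rest of $[0,T)$ into slots, which have level 0.
> 4. Give each piece of level $\ell$ the price $2(L-\ell)+2$.

*Figure 1: The instance with arbitrary profits*

Step 2 makes the gadgets disjoint. It also gives the following *spacing property*: if a gadget of level $k\ge\ell$ comes after a gadget of level $\ell$, their starting times differ by at least $\max\{1,k-\ell\}H_\ell$.

Level $k=\ell+h$ discards at most $h+3\cdot4^h/(12L)$ out of every $4^h$ consecutive candidates of level $\ell$. The discarded fraction of any level is therefore at most
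$$\sum_{h\ge1}h4^{-h}+\frac14=\frac49+\frac14<\frac34.$$
The candidates of one level have total length $T/(4L)$. Hence the gadgets have total length at least $T/16$.

All prices lie in $[2,4L]$, so $\Pi\le12LmT$. All sizes and profits lie between $1$ and $2^{O(L)}$, and $n\le2mT=2^{O(L)}m$.

**Lemma 3.5.** *For a NO instance and $\varepsilon\le\delta/(1536L)$, every admissible schedule has $F\ge\delta LmT/32$.*

*Proof.* Apply Lemma 3.4 with horizon $T$ and margin 1 on every gadget. Since $2\varepsilon\Pi\le\delta mT/64$, we get
$$X\ge\frac{\delta mT}{16}-\frac{\delta mT}{64}. \tag{2}$$

No unit of work gains more than $4L$. Call a job *exceptional* if it is a slot job released less than $4L^2$ before the start of a gadget, or if it is released after $T-LH_L$.

We claim that every unit of late work on a non-exceptional job $j$ gains at most $F_j/(Lp_j)$. Let $\ell$ be the level of the piece of $j$. If the work is done before $T$, let $k$ be the level of the piece during which it is done.

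- If $k<\ell$ or $k=\ell=0$, the gain is not positive.
- If $k\ge\ell\ge1$, the gain is $2(k-\ell)+2\le4\max\{1,k-\ell\}$. The spacing property and $p_j\le3g_\ell$ give $F_j\ge4L\max\{1,k-\ell\}\,p_j$, as required.
- Otherwise $k>\ell=0$, or the work is done after $T$. As $j$ is not exceptional and $LH_L=12L^2g_L\ge4L^2p_j$, we have $F_j\ge4L^2p_j$. This suffices because the gain is at most $4L$.

The non-exceptional jobs therefore gain at most $F/L$ in total.

There are at most $T/(12g_0)$ gadgets. So the exceptional jobs have total size at most
$$4L^2m\cdot\frac{T}{12g_0}+2mLH_L=\Big(\frac{L^2}{3}+2L\Big)\frac{mT}{g_0}.$$
They gain at most $10L^3mT/g_0\le\delta mT/64$. Thus $X\le F/L+\delta mT/64$, and (2) gives $F/L\ge\delta mT/32$. □

### 3.3 Unit Profits

Now take gadgets of scales $4^L,4^{L-1},\dots,4$, in this order, followed by $4^L$ slots. Give each piece the price $1/|G|$, so that every job has profit 1. The sizes lie in $[1,3\cdot4^L]$. Moreover, $T\le5\cdot4^L$ and $\Pi\le3mL+m4^L\le2m4^L$.

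**Lemma 3.6.** *For a NO instance and $\varepsilon\le\delta4^{-L}/16$, every admissible schedule has $F\ge\delta LmT/32$.*

*Proof.* Use margin $d_G/2$ on each gadget, and let the horizon $t$ be the end of any slot. Lemma 3.4 gives
$$X\ge\frac{\delta mL}{2}-\frac{\delta m}{4}\ge\frac{\delta mL}{4}.$$
We have $d_G^+\le d_{G'}^-$ whenever $G$ precedes $G'$, so work done before $t$ has no positive gain. The work done after $t$ on a job $j$ of $G$ gains at most $d_G^+p_j\le3/2$.

Hence at least $\delta mL/6$ selected jobs released before $t$ are unfinished at $t$. All of them are alive throughout $[t-1,t)$. Summing over the slots gives $F\ge\delta mL4^L/6\ge\delta LmT/30$. □

*Proof of Theorem 3.1.* By Lemma 3.2, each construction separates YES from NO instances by a factor of $\delta L/64$. For a sufficiently large absolute constant $C$, the following hold.

- The first construction has size ratio at most $P$, has profit ratio at most $W$, and meets the condition of Lemma 3.5, provided $CL\le\min\{\log2P,\log2W,1/\varepsilon\}$.
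- The second has size ratio at most $P$, has unit profits, and meets the condition of Lemma 3.6, provided $CL\le\min\{\log2P,\log(1/\varepsilon)\}$.

Since $\log(2W/\varepsilon)=\log2W+\log(1/\varepsilon)$, one of these two minima is at least $\Lambda/2$. Put $c=\delta/(512C)$.

If $\Lambda\ge2C$, take $L=\lfloor\Lambda/(2C)\rfloor\ge\Lambda/(4C)$. Then $c\Lambda<\delta L/64$, so a $(c\Lambda,\varepsilon)$-approximation decides the problem of Fact 2.1. If $\Lambda<2C$, then $c\Lambda<1/2$. No algorithm of speed at most $3/2$ attains this ratio, even on a single job. □

**Corollary 3.7.** *Consider preemptive, non-migratory total flow-time on subset parallel machines, with all jobs to be scheduled. For an absolute constant $c'>0$, it is NP-hard to approximate*

*(i) within $c'\min\{\log2P,1/\varepsilon\}$ using speed $1+\varepsilon$, for any fixed $P\ge1$ and $0\le\varepsilon\le1/2$;*

*(ii) within $c'\log n$, even using speed $1+c'/\log n$.*

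*Proof.* Use setting (b), where a schedule of all jobs earns $\Pi$. For (i), take $W$ large in Theorem 3.1. For (ii), use Lemmas 3.2 and 3.5 with $L=\lceil\log m\rceil$. The reduction is still polynomial, and $\log n=\Theta(L)$. □

## 4 Matching Algorithms

We now show that each term of $\Lambda$ is attained.

**Theorem 4.1.** *For $0<\varepsilon\le1/2$, `FlowKnap` has*

*(i) a randomized $(O(1/\varepsilon),\varepsilon)$-approximation, which succeeds with high probability;*

*(ii) a deterministic $(O(\min\{\log2P,\log(2W/\varepsilon)\}),\varepsilon)$-approximation.*

*Both run in polynomial time and output unit-speed non-migratory schedules.*

It suffices to earn $(1-\varepsilon)^2\Pi$, since we may halve $\varepsilon$.

**LP Relaxation:** Put $\eta=1/n$ for part (i), and $\eta=\max\{\varepsilon/W,1/n\}$ for part (ii). Suppose the optimum selects $n^\star$ jobs, and let $q$ be the $\lceil\eta n^\star\rceil$-th largest of their sizes. We try all $n$ possible values of $q$ and keep the best schedule with enough profit. Put $\Delta=\eta q$. Then
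$$q\le\mathrm{OPT}\qquad\text{and}\qquad n^\star\Delta\le\mathrm{OPT}.$$

Delete all jobs larger than $q$. If $\eta=1/n$, the optimum loses no job. Otherwise it loses fewer than $\varepsilon n^\star/W$ jobs, which carry at most an $\varepsilon$ fraction of its profit.

*Block* $b$ is the interval $[b\Delta,(b+1)\Delta)$. We have a variable $x_{ijb}\ge0$ whenever $i\in S_j$ and $r_j\le b\Delta\le r_j+\Delta+n^2q$. This gives polynomially many variables, as $q/\Delta\le n$. Write $\theta_{jb}=(b+1)\Delta-r_j\ge\Delta$ and $y_j=\sum_{i,b}x_{ijb}/p_j$. The LP is
$$\min\ \sum_{i,j,b}\frac{x_{ijb}}{p_j}(p_j+\theta_{jb})$$
subject to
$$\sum_jx_{ijb}\le(1-\varepsilon)\Delta\quad\forall i,b,\qquad y_j\le1\quad\forall j,\qquad\sum_j\pi_jy_j\ge(1-\varepsilon)^2\Pi .$$
Let $x$ be an optimal solution and $Z$ its value.

**Lemma 4.2.** $Z\le4\,\mathrm{OPT}$.

*Proof.* The remaining jobs of the optimum have a schedule of total flow-time at most $\min\{\mathrm{OPT},n^2q\}$. Delay it by $\Delta$, record the work done in each block, and multiply by $1-\varepsilon$. This solution is feasible. Job $j$ contributes at most $p_j+F_j+2\Delta\le2F_j+2\Delta$ to its value. □

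### 4.1 Randomized Rounding

Each job $j$ independently picks the pair $(i,b)$ with probability $x_{ijb}/p_j$, and is rejected with probability $1-y_j$. If it picks $(i,b)$, it *arrives* at machine $i$ at time $b\Delta$. Each machine runs the unfinished job that arrived last, breaking ties in a fixed order. The next lemma adapts the classical analysis of preemptive last-come-first-served queues [13].

**Lemma 4.3.** *This schedule has $\mathbb E F\le Z/\varepsilon$.*

*Proof.* Condition on $j$ picking $(i,b)$. Let $A(u)$ be the total size of the other jobs that arrive at $i$ during $[b\Delta,b\Delta+u)$. Let $\tau$ be the least $u>0$ with $p_j+A(u)=u$. Then $j$ finishes by time $b\Delta+\tau$.

Define $\tau_k$ in the same way with job $k$ deleted. It is at most $\tau$, and it is independent of the choice of $k$. Suppose $k$ arrives at $i$ at time $(b+h)\Delta$, where $0\le h\Delta<\tau$. Deleting $k$ does not change $A(u)$ for $u\le h\Delta$, so $h\Delta<\tau_k$. Consequently,
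$$\mathbb EA(\tau)\le\sum_{h\ge0}\sum_{k\ne j}x_{i,k,b+h}\Pr[\tau_k>h\Delta]\le(1-\varepsilon)\Delta\sum_{h\ge0}\Pr[\tau>h\Delta]\le(1-\varepsilon)(\mathbb E\tau+\Delta).$$
Since $\tau=p_j+A(\tau)$ is bounded, we obtain $\mathbb E\tau\le(p_j+\Delta)/\varepsilon$. The conditional expectation of $F_j$ is thus at most
$$\theta_{jb}-\Delta+(p_j+\Delta)/\varepsilon\le(p_j+\theta_{jb})/\varepsilon .$$
Summing over $j$ and its choices proves the lemma. □

*Proof of Theorem 4.1(i).* Sort the jobs by non-increasing profit. Let $J_0$ be the shortest prefix with $\sum_{j\in J_0}(1-y_j)\ge1$, or the set of all jobs if there is no such prefix. Add every rejected job of $J_0$ to an allowed machine, at the lowest priority.

If $J_0$ contains all jobs, the profit is sufficient. Otherwise let $\pi_0$ be the least profit in $J_0$, and apply Fact 2.2 in units of $\pi_0$. With probability at least $1/13$, the rejected profit is at most
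$$\sum_{j\notin J_0}\pi_j(1-y_j)+\pi_0\le\sum_j\pi_j(1-y_j).$$
In that event the schedule earns at least $\sum_j\pi_jy_j$.

The number $N$ of added jobs has expectation at most 2. By Markov's inequality, with probability at least $1/13-2/52=1/26$ we have enough profit, $N\le104$, and $F\le52Z/\varepsilon$. Here $F$ is the flow-time before the additions. An added job is alive only while its machine is busy, so its flow-time is at most $F+Nq$. The total is $O(\mathrm{OPT}/\varepsilon)$. Independent repetitions raise the success probability. □

### 4.2 Deterministic Rounding

Call a job *tiny* if $p_j\le\varepsilon\Delta/2$, and *large* otherwise. A large job has *class* $k$ if $2^{k-1}<p_j\le2^k$. Let $k$ range from the smallest to the largest class present, and let $L$ now denote the number of these values. Large sizes differ by a factor of at most $\min\{P,2/(\varepsilon\eta)\}$, so
$$L=O(\min\{\log2P,\log(2W/\varepsilon)\}).$$

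**Placing the tiny jobs:** Apply Fact 2.3 to the tiny jobs. In bin $(i,b)$, job $j$ has size $p_j$, cost $p_j+\theta_{jb}$ and fraction $x_{ijb}/p_j$. In one further bin, for rejections, it has size $\pi_j$, cost 0 and fraction $1-y_j$. After rounding, move the most profitable rejected tiny job, if there is one, to its first allowed block on an allowed machine.

The tiny jobs now earn at least their fractional profit. The load of each bin $(i,b)$, including the fractional large jobs, is at most $\Delta$. The LP objective has grown to at most $Z'=Z+3q\le7\,\mathrm{OPT}$.

A selected tiny job will *arrive* at the start of its block and have top priority. It then finishes within its block, so the tiny jobs have total flow-time at most $Z'$. A large job arrives at $r_j$.

**Backlog:** An *allocation* $a$ places a volume $a_{ij}$ of job $j$ on machine $i$. The tiny jobs stay where we have put them. For large jobs we start from $a_{ij}=\sum_bx_{ijb}$. The total volume is some $U\le Z'$.

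Let $a_i(I)$ be the volume on machine $i$ that arrives during the interval $I$. Let $a_i^k(I)$ be the part of it from tiny jobs and classes at most $k$. Define
$$B_{ik}(t)=\max_{s\le t}\big(a_i^k[s,t]-(t-s)\big),\qquad\Phi_k=\sum_i\int B_{ik}(t)\,dt .$$
Thus $B_{ik}(t)$ is the least possible unfinished volume of these jobs on $i$ at time $t$. It is attained by always working on them when possible. In particular, the supports of $B_{1k},\dots,B_{mk}$ have total measure at most the total volume.

The initial allocation can be processed block by block. A unit of job $j$ in block $b$ then stays for at most $\theta_{jb}$ time. The weights $2^{-k}$ of the $\Phi_k$ that count job $j$ sum to at most $2/p_j$. So initially
$$\sum_k2^{-k}\Phi_k\le2Z'. \tag{3}$$

**Assigning the large jobs:** We round one class at a time, keeping the volume $v_j=\sum_ia_{ij}$ of each job unchanged.

**Lemma 4.4.** *Let $D=2^k$. In polynomial time we can move the volume of each job of class $k$ onto a single allowed machine, so that each $\Phi_h$ with $h\ge k$ grows by at most $6DU$.*

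*Proof.* Cover the arrivals on each machine $i$ by disjoint *windows*, from left to right. A window $w=[\alpha,\beta)$ starts at the first uncovered arrival. It ends at the least $\beta>\alpha$ with $\beta-\alpha=D+a_i[\alpha,\beta)$. Writing $a(w)=a_i[\alpha,\beta)$, we have
$$|w|=D+a(w),\qquad a_i[s,\beta)\le\beta-s\quad\text{for all }s\in w. \tag{4}$$
The inequality follows from the minimality of $\beta$.

Build a directed network as follows. A *spine* leaves the source and visits the starting times of all windows, on all machines, in increasing order. Each window has its own path, which branches off the spine at the window's starting time and visits its arrival times in increasing order. If $j$ has class $k$ and $a_{ij}>0$, join the node for $r_j$ in the corresponding window of machine $i$ to a terminal $j$ of demand $v_j\le D$. Send $a_{ij}$ units along the unique path through this edge. Fact 2.4 picks one machine for each job. Let $\hat a$ be the new allocation, and $\hat B$ its backlog.

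Let $e_w(t)$ be the new minus the old volume of window $w$ that arrives strictly after $t$. Let $e_w^+$ and $e_w^-$ be its positive and negative parts. The edges of the window paths and of the spine give, respectively,
$$e_w(t)\le D\quad\text{for all }w,t,\qquad\sum_{w\text{ starting after }t}e_w(t)\le D. \tag{5}$$

The sum of $e_w(t)$ over all windows is zero, and windows that have ended by $t$ contribute nothing. So $\sum_{w\ni t}e_w(t)\ge-D$. We also have $e_w^-\le a(w)$ and $e_w^+\le\min\{D,\hat a(w)\}$. Hence
$$\sum_{w\ni t}e_w^-(t)\le\sum_{w\ni t}e_w^+(t)+\min\Big\{D,\sum_{w\ni t}a(w)\Big\}\le\sum_{w\ni t}\big(\min\{D,\hat a(w)\}+\min\{D,a(w)\}\big).$$
By (4), $|w|\min\{D,v\}\le Dv+Da(w)$ for every $v\ge0$. Integrating over $t$ gives
$$\sum_w\int_we_w^-(t)\,dt\le4DU. \tag{6}$$

By (4) and (5), the new volume in a whole window is at most its length. The new volume in a suffix of a window is at most the length of the suffix plus $D$. Therefore $\hat a_i[s,u)\le u-s+D$ whenever $u$ is not interior to a window of $i$. In particular, $\hat B_{ih}(t)\le D$ if $t$ lies in no window of $i$.

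Now let $t\in w=[\alpha,\beta)$ and $s\le t$, and put $s'=\max\{s,\alpha\}$. Then
$$\hat a_i^h[s,s')\le s'-s+D,\qquad\hat a_i^h[s',t]\le a_i^h[s',t]+D-e_w(t).$$
This gives $\hat B_{ih}(t)\le B_{ih}(t)+2D+e_w^-(t)$. Integrate these bounds over the supports of the $\hat B_{ih}$, whose total measure is at most $U$, and use (6). □

**Selecting the large jobs:** Each large job now has a machine and a volume $0\le v_j\le p_j$. Call it *fractional* if both inequalities are strict.

**Lemma 4.5.** *In polynomial time we can round every $v_j$ to $0$ or $p_j$, without decreasing $\sum_j\pi_jv_j/p_j$. The total volume grows by at most $q$, and each $\Phi_h$ grows by at most $2^{h+2}(U+q)$.*

*Proof.* An *exchange* takes two fractional jobs and moves volume to the one with the larger $\pi_j/p_j$, until one of them is no longer fractional. It preserves the total volume and does not decrease the profit.

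For each machine and each class $k$, scan the jobs in order of release. Perform an exchange whenever two of the scanned jobs are fractional. After all the scans, keep exchanging among the remaining fractional jobs until at most one is left, and round that one up.

Just after a prefix has been scanned, it has its original volume and contains at most one fractional job. Only that job can change later. So the volume of every prefix changes by at most $2^k$, and that of every time interval by at most $2^{k+1}$. Summing over $k\le h$, each $B_{ih}$ grows pointwise by at most $2^{h+2}$. The new supports have total measure at most $U+q$. □

*Proof of Theorem 4.1(ii).* Apply Lemma 4.4 to every class, and then apply Lemma 4.5. The profit is at least $\sum_j\pi_jy_j$. Each $\Phi_h$ has grown by at most $12\cdot2^hU+2^{h+2}(U+q)$. By (3), we now have
$$\sum_k2^{-k}\Phi_k\le2Z'+16L(U+q).$$

Each machine serves tiny jobs first and then the classes in increasing order. Within a class it serves jobs in order of release. At any time, at most one alive job of class $k$ on machine $i$ has been started, and every other one has more than $2^{k-1}$ units left. So at most $1+2^{1-k}B_{ik}(t)$ such jobs are alive, and none is alive when the machine is idle. The large jobs therefore have total flow-time at most
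$$L(U+q)+2\sum_k2^{-k}\Phi_k=O(L\cdot\mathrm{OPT}).$$
Adding the flow-time of the tiny jobs, which is at most $Z'$, completes the proof. □

Taking the better of the two schedules gives an $(O(\Lambda),\varepsilon)$-approximation, which matches Theorem 3.1.
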